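# The limits of proportional fairness in model-sharing games

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents with different amounts of data learn together, how can their errors compare? Donahue and Kleinberg showed that optimal weighted averaging of sample means is *sub-proportional*: an agent with $\lambda$ times fewer samples has at most $\lambda$ times more error. We answer the question for optimal learning with an arbitrary hypothesis class and loss, assuming that agents are interchangeable apart from their sample sizes. For Bayesian error averaged over the learning process, and for distribution-free minimax error, the possible error vectors fill out exactly one explicit polyhedral cone. It is defined by sub-proportionality and by one further law: the error of a larger agent, relative to a smaller one, is at most the largest ratio of *consecutive* sample sizes between them. No other guarantee on relative errors holds in general. We also extend the Donahue–Kleinberg theorem to optimal nonlinear estimation in Gaussian noise, for every exchangeable log-concave population and every homogeneous convex loss. This rests on a new monotonicity theorem for Bayes risks. Finally, for cross-entropy loss, the agent with $\lambda$ times more data has at most $2-1/\lambda$ times the average error, and this is tight.

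## 1 Introduction

Suppose that several school districts pool their records to predict which students will need tutoring. Each district will receive a model tailored to its own students. Before joining, a district with ten times as many records as its neighbor may ask what it gets in return. Could its model be a hundred times more accurate than its neighbor's? Could it be less accurate?

Donahue and Kleinberg [1] studied these questions when each player estimates a real number by a weighted average of the players' sample means. With the best weights, a small player $s$ and a large player $l$ have errors satisfying

$$1\le \frac{err_s}{err_l}\le \frac{n_l}{n_s}. \tag{1}$$

So contributing data is rewarded, but never more than proportionally. Their proof manipulates a closed formula for the error. Most learning problems have no such formula, and bounds that hold up to constants cannot establish an inequality like (1). This leaves open whether (1) describes collaborative learning or only linear averaging.

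**The present work:** We determine which comparisons between players' errors hold for optimal learning in general, without computing any player's error.

- For **arbitrary learning problems**, we give the complete list (Theorem 1). For both time-averaged and minimax error, the upper bound in (1) is universal. The lower bound becomes $1/\gamma_{sl}$, where $\gamma_{sl}$ is the largest ratio of consecutive sizes between $n_s$ and $n_l$. Every vector satisfying these bounds is approached, up to scale, by a binary classification problem. We also characterize the possible learning curves.
- For **mean estimation**, we prove (1) itself for the optimal nonlinear method, in any dimension, with Gaussian noise and any exchangeable log-concave population (Theorem 2). The upper bound extends to all homogeneous convex losses. It fails for every non-Gaussian additive noise of finite variance.
- For **cross-entropy**, the large player's average error is at most $2-n_s/n_l$ times the small player's, for every exchangeable population, and this is tight (Theorem 4).

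The two halves of (1) therefore have different status. The cap on rewards holds very generally, while the existence of a reward depends on who else is in the coalition. If two districts differ in size by a factor of ten, either one can have ten times the error of the other. If other districts fill the gap in steps of 10%, the larger can be at most 10% worse off, whatever they are learning.

## 2 Related work and fairness definitions

### 2.1 Proportional fairness

We use the definition of [1], which builds on the model-sharing games of [2].

**Definition 1.** An error vector $e$ is *$\alpha$-proportional* if $e_s\le \alpha\,(n_l/n_s)\,e_l$ whenever $n_s\le n_l$. It is *sub-proportional* if this holds with $\alpha=1$.

Besides (1), the paper [1] proves sub-proportionality for individually rational coalitions that share one averaged model. It also bounds error ratios in terms of heterogeneity, a direction that Gao et al. [3] continue for altruistic players. A separate literature designs rewards for contributors, often by giving worse models to those who contribute less [4, 5, 6, 7]. We ask what rewards arise when nobody's model is degraded. Minimax rates are known for various personalized and multitask problems [8, 9], but they concern particular classes and hold up to constant or logarithmic factors. We know of no earlier characterization of the attainable error vectors.

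### 2.2 Techniques

Diluting a distribution with uninformative examples is a standard device in sample complexity lower bounds [10]. Our construction uses Shamir's secret sharing [11], with one sharing for each authorized set, as in [12]. The identity between cumulative cross-entropy and mutual information is classical [13].

The closest predecessor of our monotonicity theorem (Theorem 3) is Lehmann's comparison of one-dimensional location experiments with log-concave noise [14], which relies on the ordering of the line. For squared loss, Theorem 3 also follows quickly from the known derivative of the minimum mean squared error [15] and the Brascamp–Lieb inequality. The new case is a general convex loss in several dimensions, for which we use a result of Fathi [16], based on work of Klartag [17].

## 3 Model and assumptions

### 3.1 Learning problems and model-sharing methods

A *learning problem* consists of a sample space, a hypothesis class and a loss. Write $\mathcal E(h,P)\ge0$ for the expected loss of hypothesis $h$ on distribution $P$, minus the infimum of this quantity over the class. There are $M$ players, and an *instance* is a tuple of distributions $(P_1,\dots,P_M)$. A *method* is any measurable, possibly randomized, rule that maps all the players' data to one hypothesis per player.

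The players have sizes $\mathbf n=(n_1,\dots,n_M)$, with $0<n_1\le\dots\le n_M$. In Sections 4 and 6, player $i$ receives independent samples from $P_i$ at the times of a Poisson process of rate $n_i$. Thus "data at sizes $\mathbf x$" means independent $\mathrm{Poisson}(x_i)$ numbers of samples, and the sizes at time $u$ are $u\mathbf n$. Proposition 1 and Section 5 treat fixed sample sizes.

### 3.2 Three measures of error

A *population* $\Theta$ is a distribution over instances. It is *exchangeable* if it is invariant under permuting the players. For example, the $P_i$ may be drawn independently from a common unknown law. Define

$$err_i(\mathbf x)=\inf_{\hat h}\ \mathbb E\,\mathcal E(\hat h,P_i),\qquad err_i^{avg}(\mathbf n)=\int_0^1 err_i(u\mathbf n)\,du,$$

where the instance is drawn from $\Theta$ and $\hat h$ uses data at sizes $\mathbf x$. If player $i$ is scored on each sample as it arrives, its optimal expected regret by time 1 is $n_i\,err_i^{avg}$.

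For the distribution-free setting, call $Q$ *neutral* if all hypotheses have the same finite expected loss on it. In classification, a point with a uniformly random label is neutral. In linear regression, the example $(0,0)$ is neutral. For $0<p\le1$,

$$\mathcal E\big(h,\,pP+(1-p)Q\big)=p\,\mathcal E(h,P). \tag{2}$$

A set $\mathcal P$ of instances is *admissible* if it is closed under permuting the players and, for some neutral $Q$, under every *dilution* $(P_i)_i\mapsto(pP_i+(1-p)Q)_i$. One example is the set of all instances satisfying a bound on pairwise total variation distance or KL divergence. Dilution preserves optimal hypotheses, so any symmetric condition on those gives another: they may be close, clustered, or share a representation. Define

$$err_i^{wc}(\mathbf n)=\inf_{\hat h}\ \sup_{(P_1,\dots,P_M)\in\mathcal P}\ \mathbb E\,\mathcal E(\hat h,P_i).$$

We assume these errors are finite. Each player gets its own hypothesis, so all players can approach their optimal errors simultaneously.

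### 3.3 Research ethics and social impact

Our symmetry assumptions say that a player's size carries no information about its task. They fail if, for example, small districts serve systematically different students. Our bounds offer no assurance in that case. They also concern only error, and do not address privacy or whether unequal access to data is itself just.

## 4 Arbitrary learning problems

### 4.1 Motivation

An organizer may have to make promises to the players before knowing what they will learn together. This section determines which promises about relative error can be based on the proportions of their sizes alone.

### 4.2 A complete list of guarantees

**Definition 2.** Let $\Lambda_{ii}=1$, and for $s<l$ let

$$\Lambda_{ls}=\frac{n_l}{n_s},\qquad \Lambda_{sl}=\gamma_{sl}=\max_{s\le k<l}\frac{n_{k+1}}{n_k}.$$

The *fairness cone* $\mathcal F(\mathbf n)$ consists of the vectors $e\ge0$ with $e_j\le\Lambda_{ij}e_i$ for all $i,j$. Equivalently, either $e=0$, or $e$ is positive and

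$$\frac1{\gamma_{sl}}\le\frac{e_s}{e_l}\le\frac{n_l}{n_s}\qquad\text{for all }s<l.$$

The cone depends only on the proportions of the sizes. Call a target *realizable* if, for every $\epsilon>0$, there are a binary classification problem and constants $K,c>0$ such that $c$ times the optimal errors, with $K\mathbf n$ in place of $\mathbf n$, lie within $\epsilon$ of the target. For curves we require this uniformly in time.

**Theorem 1.** *Fix $\mathbf n$.*

*(a) For every learning problem and exchangeable population, the learning curves $f_i(u)=err_i(u\mathbf n)$ are nonincreasing and satisfy*

$$f_j(\Lambda_{ij}u)\le f_i(u)\qquad\text{for all }i,j\text{ and }u\ge0. \tag{3}$$

*Conversely, any continuous nonincreasing curves on $[0,\infty)$ that tend to zero and satisfy (3) are realizable.*

*(b) For every learning problem and exchangeable population, $err^{avg}(\mathbf n)\in\mathcal F(\mathbf n)$. Conversely, every vector in $\mathcal F(\mathbf n)$ is realizable as a vector of average errors.*

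*(c) For every learning problem and admissible set of instances, $err^{wc}(\mathbf n)\in\mathcal F(\mathbf n)$. Conversely, every vector in $\mathcal F(\mathbf n)$ is realizable as a vector of worst-case errors.*

The proof views a method as having $M$ seats, where seat $m$ requires $n_m$ samples. Player $j$ can obtain player $i$'s guarantee by taking seat $i$, provided that the other seats can be filled. Below, $\pi(m)$ is the player in seat $m$.

**Lemma 1.** *For all $i,j$,*

$$\Lambda_{ij}=\min_{\pi:\ \pi(i)=j}\ \max_m\frac{n_m}{n_{\pi(m)}},$$

*where $\pi$ ranges over permutations. Consequently $\Lambda_{ik}\le\Lambda_{ij}\Lambda_{jk}$.*

*Proof.* If $j\le i$, the term $m=i$ gives the lower bound $n_i/n_j$, and swapping $i$ and $j$ attains it.

If $i<j$, put $j$ in seat $i$ and put $m-1$ in seat $m$ for $i<m\le j$. This attains $\gamma_{ij}$. Conversely, fix $i\le k<j$. A seat numbered at most $k$ is taken by a player numbered above $k$. Hence some seat $m>k$ is taken by a player $\pi(m)\le k$, giving a ratio of at least $n_{k+1}/n_k$.

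The last claim follows by composing permutations. ∎

*Proof of the inequalities in Theorem 1.* Let $\lambda=\Lambda_{ij}\ge1$, and let $\pi$ attain the minimum in Lemma 1.

(a) The function $err_i$ is nonincreasing in each coordinate, since a method can discard samples by Poisson thinning. Exchangeability and $\lambda n_{\pi(m)}\ge n_m$ give

$$err_j(\lambda u\mathbf n)=err_i\big((\lambda u\,n_{\pi(m)})_m\big)\le err_i(u\mathbf n).$$

(b) By (3),

$$\int_0^1f_j(u)\,du\le\int_0^1f_i(u/\lambda)\,du=\lambda\int_0^{1/\lambda}f_i(u)\,du\le\lambda\int_0^1f_i(u)\,du.$$

(c) Take any method for player $i$, and let $p=1/\lambda$. For each $m$, thin the data of player $\pi(m)$ to size $pn_m\le n_{\pi(m)}$. Add $\mathrm{Poisson}((1-p)n_m)$ samples from $Q$, shuffle, and put the result in seat $m$.

This produces data at sizes $\mathbf n$ from the instance $P'_m=pP_{\pi(m)}+(1-p)Q$, which belongs to $\mathcal P$. Give player $j$ the hypothesis returned for seat $i$. By (2), its excess loss on $P_j$ is $\lambda$ times its excess loss on $P'_i$. Hence $err_j^{wc}\le\lambda\,err_i^{wc}$. ∎

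These arguments apply beyond optimal methods. The inequalities in (a) and (b) hold for any method that treats players anonymously and whose errors do not increase with more data. Those in (c) hold for the best method in any family closed under reseating, subsampling and padding.

### 4.3 No other guarantee holds

*Proof of the converses in Theorem 1.* Fix a positive vector $T\in\mathcal F(\mathbf n)$. We construct a symmetric problem in which each player $j$ learns nothing useful until about time $T_j$, and then learns its task completely.

**Step 1: A symmetric rule with prescribed thresholds.** Let $t_{im}=\lceil KT_in_m\rceil$. Call player $j$ *qualified* at sample counts $(k_1,\dots,k_M)$ if there are an index $i$ and a permutation $\pi$ such that

$$\pi(i)=j\qquad\text{and}\qquad k_{\pi(m)}\ge t_{im}\quad\text{for all }m.$$

Let $q_j(u)$ be the probability that $j$ is not qualified at sizes $uK\mathbf n$. This is nonincreasing in $u$.

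By the law of large numbers, as $K\to\infty$ the condition for a given $(i,\pi)$ has a sharp threshold at $u=T_i\max_m n_m/n_{\pi(m)}$. By Lemma 1, the earliest threshold for player $j$ is $\min_i\Lambda_{ij}T_i$. This equals $T_j$, because $T\in\mathcal F(\mathbf n)$. Therefore

$$q_j(u)\longrightarrow\mathbf 1[u<T_j]\qquad(K\to\infty,\ u\ne T_j). \tag{4}$$

**Step 2: A population that enforces the rule.** Fix a finite field $\mathbb F$, a number $\eta\in(0,1)$ and a pool of $R\ge M$ *roles*. Give each role $a$ an independent fair bit $b_a\in\{0,1\}\subseteq\mathbb F$.

For each $i\in[M]$ and each injection $\iota:[M]\to[R]$, draw polynomials $g_1,\dots,g_M$ over $\mathbb F$ uniformly subject to

$$\deg g_m<t_{im},\qquad \sum_m g_m(0)=b_{\iota(i)}.$$

Hand $g_m$ to role $\iota(m)$. These *sharings* are drawn independently given the bits.

A sample from role $a$ is the labeled example $(x_\star,b_a)$ with probability $\eta$. Otherwise it is $(x,0)$, where $x$ lists $a$, a uniform nonzero $\omega\in\mathbb F$, and the values at $\omega$ of all polynomials handed to $a$. The players receive distinct roles uniformly at random, so the population is exchangeable.

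There are two hypotheses: $h_b$ labels $x_\star$ with $b$ and all other points with 0. Under zero-one loss, the excess loss of $h_b$ for role $a$ is $\eta\,\mathbf 1[b\ne b_a]$.

**Step 3: The optimal errors.** Let $G$ be the event that $x_\star$ is never drawn and all the points $\omega$ are distinct. This event is observable, and is independent of the bits and polynomials. For fixed $K$, its probability tends to 1 as $\eta\to0$ and $|\mathbb F|\to\infty$, uniformly for bounded $u$. Condition on $G$, the roles, the counts and the points $\omega$.

If $j$ is qualified, interpolation recovers all the polynomials in some sharing of its bit, and hence the bit.

If $j$ is not qualified, every sharing of its bit contains a polynomial $g_m$ seen at fewer than $t_{im}$ points. Those values are uniform whatever $g_m(0)$ is. The other $M-1$ polynomials are jointly uniform whatever the bit is. The data are therefore independent of the bit, and every method has conditional error $\eta/2$.

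It follows that

$$\left|\frac2\eta\,err_j(uK\mathbf n)-q_j(u)\right|\le\Pr(G^c). \tag{5}$$

Moreover, one method achieves the upper bound in (5) for all $u$ on *every* instance in the support: interpolate when possible, and otherwise toss a coin.

**Step 4: Parts (b) and (c).** Rescale the target $T$ so that every $T_j<1$. By (4), $\int_0^1q_j\to T_j$. Choosing $K$ first, and then $\eta$ and $\mathbb F$, proves (b).

For (c), let $Q$ be the point mass at $(x_\circ,0)$ for a new point $x_\circ$. Let $\mathcal P$ consist of all dilutions of instances in the support. This set is admissible. Deleting the copies of $x_\circ$ from a $p$-diluted sample leaves undiluted data at sizes $pK\mathbf n$, and the deleted counts are independent of those data and of the underlying instance.

The method from Step 3, together with (2), now bounds the minimax error from above. The $p$-diluted population, used as a prior, bounds it from below for each $p$. As $\eta\to0$ and $|\mathbb F|\to\infty$, these bounds give

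$$\frac2\eta\,err_j^{wc}(K\mathbf n)\longrightarrow\sup_{0<p\le1}p\,q_j(p).$$

By (4) and monotonicity of $q_j$, the right side tends to $T_j$ as $K\to\infty$.

**Step 5: Part (a).** By (3), the target curves have a common value $F$ at zero. We may assume $F>0$. For $k=1,\dots,J$, put

$$y_k=\frac{(k-\frac12)F}{J},\qquad T_i^{(k)}=\min\{u:f_i(u)\le y_k\}\in(0,\infty).$$

Inequality (3) gives $T^{(k)}\in\mathcal F(\mathbf n)$. The step function $\frac FJ\sum_k\mathbf 1[u<T_j^{(k)}]$ is within $F/J$ of $f_j$.

Let the population choose $k$ uniformly, run the construction for $T^{(k)}$, and include $k$ in every input $x\ne x_\star$. Step 3 applies conditionally on $k$. Thus $\frac{2F}{\eta}err_j(uK\mathbf n)$ can be made arbitrarily close to this step function on any finite grid that avoids its jumps. Choose a grid starting at zero such that each $f_j$ falls by at most $\epsilon$ between consecutive points and is at most $\epsilon$ at the last. Monotonicity extends the approximation to all $u$, with additional error $\epsilon$. ∎

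If roles are drawn with replacement, each Bayesian error changes by at most $\eta M^2/R$. Taking $R$ large shows that the converses in (a) and (b) hold even when the players are drawn independently from a common unknown law.

### 4.4 Consequences

Theorem 1 gives the exact worst-case cost of imposing a fairness requirement. No method can bring a player below its optimal error. Define the *price* of a requirement as the least $\kappa$ such that every optimal error vector $e$, at sizes proportional to $\mathbf n$, admits a vector $e'$ that meets the requirement and has $e\le e'\le\kappa e$.

**Corollary 1.** *For both average and worst-case error, the prices are as follows.*

| Requirement | Price |
|---|---|
| Larger players have no more error | $\gamma_{1M}$ |
| All errors are equal | $n_M/n_1$ |
| Errors are inversely proportional to sizes | $\gamma_{1M}\,n_M/n_1$ |

*Proof.* The least suitable vectors are, respectively, $e'_s=\max_{l\ge s}e_l$, then $e'_s=\max_l e_l$, and $e'_s=n_Me_M/n_s$. The maximum of $e_j/e_i$ over the cone is $\Lambda_{ij}$, since $(\Lambda_{ik})_k$ belongs to the cone by Lemma 1. Now apply Theorem 1. ∎

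Part (a) also connects fairness to scaling laws. If $err_s(\lambda\mathbf n)\ge\lambda^{-\beta}err_s(\mathbf n)$ at $\lambda=n_l/n_s$, then $err_s\le(n_l/n_s)^\beta err_l$. Without information of this kind, Bayesian errors at a single moment are unconstrained.

**Corollary 2.** *If the sizes are distinct, every nonnegative vector $y$ is realizable as $(err_i)_i$.*

*Proof.* Let $\gamma=\min_{i\ne j}\Lambda_{ij}>1$. Take continuous nonincreasing curves with $f_i=\max_k y_k$ on $[0,\gamma^{-1/2}]$, with $f_i(1)=y_i$, and with $f_i=0$ on $[\gamma^{1/2},\infty)$. They satisfy (3). ∎

Finally, the worst-case inequalities survive with fixed sample sizes, with a loss that vanishes as the sizes grow. The proof is in Appendix A.

**Proposition 1.** *If player $i$ has exactly $n_i$ samples, the worst-case errors are $2$-proportional. Moreover, for every $\delta\in(0,1)$,*

$$(1-\delta)\big(1-Me^{-\delta^2n_1/2}\big)\,err_j^{wc}\le\Lambda_{ij}\,err_i^{wc}.$$

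## 5 Mean estimation

### 5.1 Motivation

The error in [1] is averaged over a population and measured after all the data have arrived. By Corollary 2, a guarantee for this error must use some structure of the problem. We show that convexity and Gaussian noise suffice.

Player $i$ has a mean $\theta_i\in\mathbb R^d$ and exactly $n_i$ samples from $N(\theta_i,\mu_eI)$. By sufficiency, we may assume that it observes $Y_i\sim N(\theta_i,\frac{\mu_e}{n_i}I)$, which makes sense for all real $n_i>0$. For a loss $\phi$, put

$$err_i(\mathbf n)=\inf_g\mathbb E\,\phi\big(\theta_i-g(Y_1,\dots,Y_M)\big).$$

### 5.2 Log-concave populations always satisfy $\alpha\le1$

**Theorem 2.** *Suppose that $(\theta_1,\dots,\theta_M)$ has an exchangeable log-concave density. Let $\phi:\mathbb R^d\to[0,\infty)$ be convex and positively homogeneous of degree $p\ge1$. Then*

$$\big(err_i(\mathbf n)^{2/p}\big)_i\in\mathcal F(\mathbf n).$$

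*In particular, errors in any squared norm are sub-proportional. For the squared Euclidean norm, both inequalities in (1) hold.*

This covers a log-concave common center plus i.i.d. log-concave deviations. It also covers any density proportional to $e^{-\Omega}$ for a convex penalty $\Omega$ symmetric in the players, such as a nuclear norm or group lasso penalty. The optimal method is generally nonlinear.

To recover the result of [1], take a scalar Gaussian center with Gaussian deviations. As the variance of the center grows, the optimal errors converge to those of the best weighted averages. Theorem 2 also accommodates data quality: if player $i$ has known noise variance $\mu_i$, use $n_i/\mu_i$ as its size.

The main ingredient says that error, measured in units of the noise level, cannot fall as data accumulate.

**Theorem 3.** *Let $X$ have a log-concave density on $\mathbb R^D$, and let $Z$ be an independent standard Gaussian vector. Let $L:\mathbb R^D\to[0,\infty)$ be convex, with at most polynomial growth. Then*

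$$\rho(a)=\inf_g\mathbb E\,L\big(aX-g(aX+Z)\big)$$

*is nondecreasing in $a>0$.*

We use the following published result [16, Corollary 2.4]. If $W$ has a smooth density $e^{-U}$ with $\nabla^2U\succeq I$, then there is a *symmetric* matrix field $\tau$, with $0\preceq\tau\preceq I$, such that

$$\mathbb E\big[(W-\mathbb EW)\,f(W)\big]=\mathbb E\big[\tau(W)\nabla f(W)\big] \tag{6}$$

for every smooth Lipschitz $f$.

**Lemma 2.** *Let the density of $W$ be $e^{-|w|^2/2}$ times a log-concave function. Let $L$ be smooth, with $\epsilon I\preceq\nabla^2L\preceq\beta I$ for some $\epsilon>0$. Put*

$$H=\mathbb E\,\nabla^2L(W),\qquad B=\mathbb E\big[\nabla L(W)(W-\mathbb EW)^\top\big].$$

*Then $\|B\|_{op}\le\beta$ and $\operatorname{tr}(B^\top H^{-1}B)\le\operatorname{tr}B$.*

*Proof.* Replace $W$ by $\sqrt{1-t}\,W+\sqrt t\,Z'$, with $Z'$ an independent standard Gaussian. This preserves the hypothesis (see [18]) and makes the density smooth and positive. Both $H$ and $B$ converge as $t\to0$, so we may assume (6).

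Write $S=\nabla^2L(W)$. Applying (6) to each coordinate of $\nabla L$ gives $B=\mathbb E[S\tau]$, and hence $\|B\|_{op}\le\beta$. With $A=H^{-1}B$,

$$0\le\mathbb E\operatorname{tr}\big[(\tau-A)^\top S(\tau-A)\big]=\mathbb E\operatorname{tr}(S\tau^2)-\operatorname{tr}(B^\top H^{-1}B).$$

Since $\tau^2\preceq\tau$ and $S\succeq0$, we have $\mathbb E\operatorname{tr}(S\tau^2)\le\mathbb E\operatorname{tr}(S\tau)=\operatorname{tr}B$. ∎

*Proof of Theorem 3.* Assume that $L$ is smooth, with $\epsilon I\preceq\nabla^2L\preceq\beta I$. Appendix A removes this assumption.

Fix $a$, and write $V=aX$ and $Y=V+Z$. If $V$ has density $\nu$, its posterior density given $Y=y$ is proportional to $e^{\langle y,v\rangle-|v|^2/2}\nu(v)$. The optimal estimate $g(y)$ is the unique solution of

$$\int\nabla L\big(v-g(y)\big)\,e^{\langle y,v\rangle-|v|^2/2}\,\nu(v)\,dv=0. \tag{7}$$

Given $Y=y$, the residual $W=V-g(y)$ satisfies the hypothesis of Lemma 2. Let $H(y)$ and $B(y)$ be the corresponding matrices. Since $\nabla L(W)$ has conditional mean zero,

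$$B(y)=\mathbb E\big[\nabla L(W)V^\top\mid Y=y\big].$$

The implicit function theorem applied to (7) shows that $g$ is continuously differentiable, with $Dg=H^{-1}B$. In particular, $\|Dg\|_{op}\le\beta/\epsilon$.

Now keep this estimator fixed and vary the scale:

$$\psi(b)=\mathbb E\,L\big(bX-g(bX+Z)\big).$$

We have $\psi\ge\rho$ and $\psi(a)=\rho(a)$. We can differentiate under the expectation, because $Dg$ is bounded, $\nabla L$ grows linearly and $X$ has finite second moment. Conditioning on $Y$ and applying Lemma 2 gives

$$a\,\psi'(a)=\mathbb E\big[\nabla L(W)^\top(I-H^{-1}B)V\big]=\mathbb E\big[\operatorname{tr}B-\operatorname{tr}(B^\top H^{-1}B)\big]\ge0. \tag{8}$$

It remains to pass from $\psi$ to $\rho$. Since $L\ge0$ and $\nabla^2L\preceq\beta I$, we have $|\nabla L|^2\le2\beta L$. Thus $\sqrt L$ is $\sqrt{\beta/2}$-Lipschitz, and Minkowski's inequality gives

$$\sqrt{\rho(b)}\le\sqrt{\psi(b)}\le\sqrt{\rho(a)}+\sqrt{\beta/2}\,(1+\beta/\epsilon)\,(\mathbb E|X|^2)^{1/2}\,|b-a|.$$

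This holds for all $a,b>0$, so $\rho$ is locally Lipschitz. At each point $a$ where $\rho$ is differentiable, $\psi-\rho$ has a minimum, so $\rho'(a)=\psi'(a)\ge0$ by (8). Hence $\rho$ is nondecreasing. ∎

*Proof of Theorem 2.* Fix $j$. Apply Theorem 3 with

$$X=\big(\sqrt{n_m/\mu_e}\;\theta_m\big)_m,\qquad L(w)=\phi\big(\sqrt{\mu_e/n_j}\;w_j\big).$$

Observing $\sqrt\lambda X+Z$ is equivalent to observing data at sizes $\lambda\mathbf n$. By homogeneity, $\rho(\sqrt\lambda)=\lambda^{p/2}err_j(\lambda\mathbf n)$. For $\lambda=\Lambda_{ij}$, we obtain

$$err_j(\mathbf n)\le\lambda^{p/2}err_j(\lambda\mathbf n)\le\lambda^{p/2}err_i(\mathbf n).$$

The second inequality is the reseating argument for (3), with added Gaussian noise in place of thinning.

For squared Euclidean loss, it remains to show that $err_l\le err_s$. Let $C$ be the posterior covariance matrix of all the means. Let $\Gamma$ be the diagonal matrix with blocks $(n_m/\mu_e)I$. By [15, Theorem 2], the derivative of $\mathbb EC$ as $\Gamma$ moves in a diagonal direction $\Delta$ is $-\mathbb E[C\Delta C]$.

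Take $\Delta$ to be $I$ on block $s$, $-I$ on block $l$ and zero elsewhere. Then $err_s-err_l=\mathbb E\operatorname{tr}(\Delta C)$, and its derivative in direction $\Delta$ is

$$-\mathbb E\operatorname{tr}\big[(C^{1/2}\Delta C^{1/2})^2\big]\le0.$$

Moving in this direction transfers data from $l$ to $s$. When their sizes meet, the difference in errors is zero by exchangeability. It was therefore nonnegative at the start. ∎

### 5.3 Neither assumption can be dropped

If the means are independent random signs, $err_l$ decays exponentially in $n_l$ while $err_s$ stays fixed. So without log-concavity, no finite $\alpha$ suffices. The assumption on the noise is necessary in a stronger sense.

**Proposition 2.** *Let $d=1$, with squared loss, and fix a law for i.i.d. additive noise with mean zero and variance $\mu_e\in(0,\infty)$. Optimal errors are sub-proportional for all sample sizes and all exchangeable log-concave populations if and only if the noise is Gaussian.*

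*Proof.* Sufficiency is Theorem 2. For necessity, take two independent $N(0,\sigma^2)$ means, with $n_s=1$ and $n_l=3$.

The Kagan–Linnik–Rao theorem [19] says that three i.i.d. centered variables satisfy $\mathbb E[\bar\xi\mid\xi_2-\xi_1,\xi_3-\xi_1]=0$ only if they are Gaussian. The large player observes these differences of its noise variables. For non-Gaussian noise, subtracting this conditional expectation from its sample mean gives error $\mu_e/3-\delta$, with $\delta>0$ independent of $\sigma$.

The small player observes $Y=\theta_s+\xi$, and its error is $\mathbb E\operatorname{Var}(\xi\mid Y)$. As $\sigma\to\infty$, the pair $(\xi,Y/\sigma)$ converges in total variation to an independent pair. Truncating $\xi$ shows that $\mathbb E[\xi\mid Y]\to0$ in $L^2$, so $err_s\to\mu_e$. Hence $err_s>3\,err_l$ for large $\sigma$. ∎

## 6 Cross-entropy

### 6.1 Motivation

The construction in Section 4.3 hides a great deal of information in parts of the samples that no player is asked to predict. When players must predict entire samples, as in language modeling, the large player has more protection.

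We return to Poisson arrivals. Let the sample space be finite, let the hypotheses be all distributions on it, and use the loss $-\log_2h(z)$. Then $\mathcal E(h,P)=\mathrm{KL}(P\|h)$.

### 6.2 A tight bound for every population

**Theorem 4.** *For cross-entropy loss, any exchangeable population, any number of players and $n_s\le n_l$,*

$$\frac{n_s}{n_l}\,err_s^{avg}\ \le\ err_l^{avg}\ \le\ \Big(2-\frac{n_s}{n_l}\Big)\,err_s^{avg}.$$

*For every ratio $n_l/n_s$, both constants are tight, already with two players.*

*Proof.* The first inequality is Theorem 1(b).

For the second, the optimal hypothesis is the posterior predictive distribution. At fixed sample counts, player $i$'s error is therefore the conditional mutual information between the instance and one more sample from $P_i$. Let $\mathcal I(\mathbf x)$ be the mutual information between the instance and the data at sizes $\mathbf x$. The chain rule and differentiation of the Poisson weights give $\partial_i\mathcal I=err_i$. Differentiation is valid because information grows at most linearly in the counts. Integrating along a ray,

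$$\sum_m n_m\,err_m^{avg}(\mathbf n)=\mathcal I(\mathbf n).$$

Let $\mathbf n'$ be $\mathbf n$ with $n_s$ raised to $n_l$. This cannot decrease $\mathcal I$ or increase any average error. Players $s$ and $l$ have equal errors at $\mathbf n'$, so

$$
\begin{aligned}
n_s\,err_s^{avg}(\mathbf n)+n_l\,err_l^{avg}(\mathbf n)
&=\mathcal I(\mathbf n)-\sum_{m\ne s,l}n_m\,err_m^{avg}(\mathbf n)\\
&\le\mathcal I(\mathbf n')-\sum_{m\ne s,l}n_m\,err_m^{avg}(\mathbf n')\\
&=2n_l\,err_s^{avg}(\mathbf n')\ \le\ 2n_l\,err_s^{avg}(\mathbf n).
\end{aligned}
$$

Rearranging proves the bound.

For tightness, take sizes $(n_s,n_l)=(N/\lambda,N)$ and let $N\to\infty$. If each $P_i$ is a point mass on an independent fair bit, then $err_i^{avg}=(1-e^{-n_i})/n_i$. The ratio $err_l^{avg}/err_s^{avg}$ tends to $1/\lambda$.

For the other end, draw a uniform matrix $A\in\mathbb F_2^{N\times N}$. A fair coin makes one player the row player and the other the column player. Their samples are $(\text{row},x,x^\top A)$ and $(\text{column},x,Ax)$, with $x$ uniform in $\mathbb F_2^N$. The first sample reveals the coin.

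Suppose that a player's observed vectors $x$ span dimension $a$, and the other player's span dimension $b$. After a change of bases, the unknown part of $A$ is a uniform block with side lengths $N-a$ and $N-b$. The first player's next $x$ lies outside its span with probability $1-2^{a-N}$, and the response then contains $N-b$ unknown bits. Its error is thus

$$(1-2^{a-N})(N-b).$$

The rank of $k$ uniform vectors falls short of $\min(k,N)$ by $O(1)$ in expectation. So at time $u\in(0,1)$, the two ranks divided by $N$ converge in probability to $u/\lambda$ and $u$. Hence

$$\frac{err_s(u\mathbf n)}N\to1-u,\qquad\frac{err_l(u\mathbf n)}N\to1-\frac u\lambda.$$

Both errors are at most $N+1$, so we may integrate. The ratio of average errors tends to $(1-\frac1{2\lambda})/\frac12=2-\frac1\lambda$. ∎

## 7 Discussion

For average and minimax error, sub-proportionality holds for optimal learning among interchangeable players in any learning problem. A mechanism that rewards data more steeply must give some player a worse model than it could. The only other universal law depends on the gaps between consecutive sizes. In a coalition with closely spaced sizes, it makes ordering errors by contribution nearly free.

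Our results have limits. They concern personalized models, and do not extend the theorem of [1] on a single shared model. The problems used for the converse of Theorem 1 are artificial, and natural families can obey stronger laws, as Theorems 2 and 4 show. For cross-entropy we have found the extreme error ratios for two players. The full set of error vectors for three or more remains open.

## A Proofs

*Proof of Proposition 1.* Use the reseating and dilution from Theorem 1(c), with a general $p\in(0,1]$. Seat $m$ now needs $N_m\sim\mathrm{Binomial}(n_m,p)$ genuine samples. Draw these numbers conditionally on the event

$$E=\{N_m\le n_{\pi(m)}\text{ for all }m\}.$$

The method then receives a sample from the diluted instance, conditioned on $E$. Excess loss is nonnegative, so conditioning increases its expectation by at most a factor $1/\Pr(E)$. Therefore

$$p\,\Pr(E)\,err_j^{wc}\le err_i^{wc}.$$

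For the first claim, swap $s$ and $l$ and take $p=n_s/n_l$. Only the constraint $N_l\le n_s$ can fail. An integer mean of a binomial distribution is also a median [20], so $\Pr(E)\ge1/2$.

For the second, take $p=(1-\delta)/\Lambda_{ij}$ and a permutation attaining the minimum in Lemma 1. Then $\mathbb EN_m\le(1-\delta)n_{\pi(m)}$. The Chernoff bound gives

$$\Pr\big(N_m>n_{\pi(m)}\big)\le\big(e^\delta(1-\delta)\big)^{n_{\pi(m)}}\le e^{-\delta^2n_1/2},$$

and a union bound finishes the proof. ∎

*Completion of the proof of Theorem 3.* Let $L\ge0$ be convex with polynomial growth. Write

$$\rho_L(a)=\mathbb E\,\inf_c\mathbb E\big[L(aX-c)\mid Y\big],\qquad Y=aX+Z.$$

The conditional expectation is continuous in $c$, so the infimum may be taken over a countable dense set. A pointwise limit of nondecreasing functions is nondecreasing. It therefore suffices to approximate $\rho_L(a)$ for each fixed $a$.

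Define the Moreau envelopes and their smoothings by

$$L_k(w)=\min_v\Big\{L(v)+\frac k2|w-v|^2\Big\},\qquad L_{k,t}(w)=\mathbb E\,L_k(w+tZ'),$$

with $Z'$ standard Gaussian. Each $L_k$ is convex and nonnegative with a $k$-Lipschitz gradient, and $L_k\uparrow L$. Thus $L_{k,t}+\epsilon|w|^2$ falls under the case already proved. We take three limits.

First let $t\to0$. Since $0\le L_{k,t}-L_k\le kDt^2/2$, the optimal errors converge.

Next let $k\to\infty$. For each value of $Y$, the functions

$$c\mapsto\mathbb E\big[L_k(aX-c)+\epsilon|aX-c|^2\mid Y\big]$$

are continuous, increase with $k$, and have compact sublevel sets. Their minima therefore increase to the minimum of their limit. Monotone convergence proves the theorem for $L+\epsilon|w|^2$.

Finally let $\epsilon\downarrow0$. The conditional minima decrease to the conditional infimum for $L$. For $\epsilon\le1$, the choice $c=Y$ bounds them by $\mathbb E[L(-Z)+|Z|^2\mid Y]$, which is integrable. Dominated convergence completes the proof. ∎
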